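# Generalized viscosity implicit rules with operator weights in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity implicit rule of Ke and Ma evaluates a nonexpansive mapping at $s_nx_n+(1-s_n)x_{n+1}$, where the numbers $s_n$ are nondecreasing. We replace them by nondecreasing self-adjoint operators $0\le S_n\le I$, so that different components can be treated with different degrees of implicitness. Assume that a fixed point exists, that the viscosity parameters $\alpha_n$ tend to zero, and that $1/\alpha_{n+1}-1/\alpha_n$ has a limit $\ell$. In infinite dimensions, the rule converges strongly for all mappings, contractions and such weights if and only if $\ell=0$, which is Moudafi's original condition. For gradient contractions with coefficient $\theta$, it converges if $\ell<1-\theta$ and can be unbounded if $\ell>1-\theta$. With the constant anchor $x_0$ and $\alpha_n=1/(n+2)$, it converges and keeps the sharp residual bound of Halpern's iteration. For nondecreasing weights between two fixed invertible weights, the Ke–Ma conditions on $\alpha_n$ guarantee convergence exactly when the difference of the two bounds is of trace class. Applications to variable metric proximal methods and convex minimization are given.

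**MSC:** 47H09; 47H05; 47J25

**Keywords:** viscosity; implicit rule; nonexpansive mapping; operator weight; variable metric; trace class

## 1 Introduction

Throughout, $H$ is a real Hilbert space, and $T,f:H\to H$ are a nonexpansive mapping and a contraction:
$$\|Tx-Ty\|\le\|x-y\|,\qquad \|f(x)-f(y)\|\le\theta\|x-y\|,\qquad 0\le\theta<1 .$$
The fixed point set $F(T)$ is always assumed nonempty, and $q$ denotes the unique point of $F(T)$ with
$$\langle (I-f)q,\,y-q\rangle\ge0,\quad\forall y\in F(T).\tag{1.1}$$
Self-mappings of a closed convex set $C$ are covered by composing them with the metric projection $P_C$.

Moudafi [1] showed that the iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$ converges strongly to $q$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$ and
$$\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\to0.\tag{1.2}$$
This excludes $\alpha_n=1/(n+2)$. Xu [2] removed that restriction by using Wittmann's conditions [3],
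$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{1.3}$$
An implicit midpoint version was introduced by Xu *et al.* [4], and Ke and Ma extended it as follows.

**Theorem 1.1** [5] *Let $\{\alpha_n\}\subset(0,1)$ satisfy (1.3), and let $0<\varepsilon\le s_n\le s_{n+1}<1$. For every $x_0$, the sequence*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T\big(s_nx_n+(1-s_n)x_{n+1}\big)$$
*converges strongly to $q$.*

Later work enlarges the class of spaces or mappings and keeps the weights scalar; see, e.g., [6, 7]. For a system of equations, however, one often wants to treat only some unknowns implicitly. The hypothesis $s_n\le s_{n+1}$ also makes sense for self-adjoint operators. We therefore ask: *does Theorem 1.1 remain true for the rule*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T\big(S_nx_n+(I-S_n)x_{n+1}\big),\qquad 0\le S_n\le S_{n+1}\le I\,?\tag{1.4}$$

For weights bounded below by $\varepsilon I$, the answer is yes in finite dimensions and no in infinite dimensions. We determine what has to be added, either on $\alpha_n$ or on $S_n$.

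* Suppose that $H$ is infinite-dimensional, $\alpha_n\to0$ and $1/\alpha_{n+1}-1/\alpha_n\to\ell\in[0,\infty]$. Then (1.4) converges for all $T,f,x_0,\{S_n\}$ if and only if Moudafi's condition (1.2) holds. For gradient contractions with coefficient $\theta$, the threshold is $\ell=1-\theta$ (Corollary 3.1).
* With $\alpha_n=1/(n+2)$, the rule always converges for constant $f$ (Theorem 3.2). In infinite dimensions it can be unbounded for $f=\theta I$, however small $\theta>0$ is (Theorem 3.3).
* Let $\varepsilon I\le\underline S\le\overline S\le I$. Conditions (1.3) guarantee convergence for all nondecreasing weights between $\underline S$ and $\overline S$ if and only if $\overline S-\underline S$ has finite trace (Theorem 3.4).

The closest earlier results concern variable metric proximal methods, since (1.4) is such a method when $T$ is a resolvent. The convergence theorems in [8–10] impose a summability condition on the changes of metric, such as $S_{n+1}\le(1+\eta_n)S_n$ with $\sum\eta_n<\infty$. Our Theorems 3.1 and 3.2 need neither summability nor invertibility, and they allow $\|S_{n+1}-S_n\|=1$ at every step. Theorem 3.2 also extends Lieder's sharp bound [11] from $S_n=I$ to all nondecreasing weights. Accelerated methods with a fixed preconditioner are studied in [12].

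Our energy functions are related to those used for anchored flows in [13]. The sufficiency part of Theorem 3.4 combines the scheme of proof in [5] with the metric comparison in [9] and a trace estimate familiar from adaptive gradient methods [14]. The counterexamples use two classical effects in linear oscillators, parametric amplification and beats.

Section 2 collects the lemmas. Section 3 proves the convergence theorems and their sharpness. Section 4 treats monotone inclusions and constrained convex minimization.

## 2 Preliminaries

**Definition 2.1** A *weight* is a self-adjoint operator $S$ on $H$ with $0\le S\le I$. We write $\|x\|_S^2=\langle Sx,x\rangle$, so that $\|Sx\|\le\|x\|_S\le\|x\|$.

For $\alpha_n\in(0,1)$, the right side of (1.4) is a contraction in $x_{n+1}$, so the rule is well defined. The same holds for $\alpha_n=0$ if $S_n$ is invertible.

Put $G=I-f$ and $\mu=1-\theta$. The mapping $G$ is $2$-Lipschitz and $\mu$-strongly monotone, and $I-T$ is monotone. We use three known facts.

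**Lemma 2.1** [1, 2] *For $t>0$, the equation $t(I-T)p+Gp=0$ has a unique solution $p(t)$, and $p(t)\to q$ strongly as $t\to\infty$.*

**Lemma 2.2** (Demiclosedness; see [5]) *If $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $y\in F(T)$.*

**Lemma 2.3** [15] *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\sigma_n+\eta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup\sigma_n\le0$ and $\sum|\eta_n|<\infty$. Then $a_n\to0$.*

The following form of the operator Jensen inequality replaces the triangle inequality used for scalar weights.

**Lemma 2.4** *If $P,Q\ge0$ and $P+Q\le I$, then $\|Pa+Qb\|^2\le\|a\|_P^2+\|b\|_Q^2$.*

*Proof* For a unit vector $w$,
$$\langle Pa+Qb,w\rangle\le\|a\|_P\|w\|_P+\|b\|_Q\|w\|_Q\le\big(\|a\|_P^2+\|b\|_Q^2\big)^{1/2}.\qquad\square$$

For a sequence generated by (1.4) with $\alpha_n\in(0,1)$, set
$$t_n=\frac1{\alpha_n}-1,\qquad h_n=t_n-t_{n-1},\qquad d_n=x_{n+1}-x_n,\qquad E_n=\|d_n\|_{S_n}^2,$$
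$$z_n=S_nx_n+(I-S_n)x_{n+1},\qquad r_n=x_{n+1}-f(x_n)=d_n+Gx_n.$$
Then $z_n$ lies within $\|d_n\|$ of both $x_n$ and $x_{n+1}$, and the rule gives
$$Tz_n=x_{n+1}+\frac{r_n}{t_n},\qquad z_n-Tz_n=-S_nd_n-\frac{r_n}{t_n}.\tag{2.1}$$

**Lemma 2.5** *For $n\ge1$,*
$$\|Tz_n-Tz_{n-1}\|^2\le\|d_n\|^2-E_n+E_{n-1},\tag{2.2}$$
$$t_{n-1}(E_n-E_{n-1})+\theta\big(\|d_n\|^2-\|d_{n-1}\|^2\big)+2\mu\|d_n\|^2\le\frac{2h_n}{t_n}\langle d_n,r_n\rangle.\tag{2.3}$$

*Proof* We have $z_n-z_{n-1}=(I-S_n)d_n+S_{n-1}d_{n-1}$. Since the weights are nondecreasing, $(I-S_n)+S_{n-1}\le I$. Lemma 2.4 and nonexpansiveness give (2.2).

Insert (2.1) into (2.2), expand, and discard $\|r_n/t_n-r_{n-1}/t_{n-1}\|^2$. Multiplication by $t_{n-1}$ yields
$$t_{n-1}(E_n-E_{n-1})+2\langle d_n,r_n-r_{n-1}\rangle\le\frac{2h_n}{t_n}\langle d_n,r_n\rangle.$$
Finally, $r_n-r_{n-1}=d_n-(f(x_n)-f(x_{n-1}))$, so
$$2\langle d_n,r_n-r_{n-1}\rangle\ge(2-\theta)\|d_n\|^2-\theta\|d_{n-1}\|^2.\qquad\square$$

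**Remark 2.1** Monotonicity of the weights cannot simply be omitted. Let $T$ be the rotation of $\mathbb R^2$ through $\pi/3$, let $f=0$ and $x_0=(1,0)$, and let $S_n$ alternate between $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. Then
$$\|S_{n+1}x_{n+1}\|=\sqrt3\,\frac{1-\alpha_n}{1+\alpha_n}\,\|S_nx_n\|,$$
so the iterates grow exponentially whenever $\alpha_n\to0$.

## 3 Main results

**Theorem 3.1** *Let $\{S_n\}$ be any nondecreasing sequence of weights. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $1/\alpha_{n+1}-1/\alpha_n\to\ell$. Assume one of the following:*

(a) $\ell<(1-\theta)^2$;

(b) *$\ell<1-\theta$, and $f$ is the gradient of a differentiable function.*

*Then, for every $x_0$, the sequence (1.4) converges strongly to $q$. Moreover, $(z_n-Tz_n)/\alpha_n\to f(q)-q$.*

*Proof* Boundedness cannot be proved first, as it is for scalar weights, because it may fail for larger $\ell$. Instead we control the position by the rescaled velocity. There are four steps.

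Enlarging $\theta$ slightly, we may assume $\theta>0$. We have $t_n\to\infty$ and $h_n\to\ell\ge0$. Hence $t_{n+1}/t_n\to1$ and $\sum1/t_n=\infty$. Below, $o(1)$ denotes a null sequence of real numbers.

Step 1. *The velocity controls the position.* Define
$$V_n=t_nE_n+\theta\|d_n\|^2,\qquad v_n=(t_{n+1}V_n)^{1/2},\qquad D_n=t_n\|d_n\|.$$
These definitions give
$$\|d_n\|\le o(1)v_n,\qquad t_n\|S_nd_n\|\le(1+o(1))v_n,\qquad v_n\le(1+o(1))D_n.\tag{3.1}$$
Let $w_n=t_n(I-T)z_n+Gz_n$. By (2.1), $w_n=-t_nS_nd_n-d_n+Gz_n-Gx_n$, so
$$\|w_n\|\le(1+o(1))v_n.\tag{3.2}$$
Strong monotonicity of $t_n(I-T)+G$ gives $\|z_n-p(t_n)\|\le\|w_n\|/\mu$. By Lemma 2.1 and (3.1),
$$\max\{\|z_n-q\|,\|x_n-q\|,\|x_{n+1}-q\|\}\le\frac{v_n}\mu+o(1)(1+v_n).\tag{3.3}$$

Step 2. *The velocity controls a potential.* In case (a), put
$$m=\mu^2,\qquad\Phi(x)=\tfrac12\|x-f(q)\|^2-\tfrac12\|q-f(q)\|^2.$$
In case (b), put $m=\mu$ and choose $\Phi$ with $\nabla\Phi=G$ and $\Phi(q)=0$. In both cases $\ell<m$, the function $\Phi$ is convex with Lipschitz gradient, $\Phi(q)=0$, and
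$$\|Gx-\nabla\Phi(x)\|\le\mu\Big(\frac\mu m-1\Big)\|x-q\|.\tag{3.4}$$

Write $e=z_n-q$. Since $\langle(I-T)z_n,e\rangle\ge0$, we have $\langle Gz_n,e\rangle\le\|w_n\|\|e\|$. In case (a), it follows that
$$2\Phi(z_n)=2\langle z_n-f(q),e\rangle-\|e\|^2\le2(\|w_n\|+\theta\|e\|)\|e\|-\|e\|^2\le(\|w_n\|+\theta\|e\|)^2.$$
In case (b), strong convexity gives
$$2\Phi(z_n)\le2\langle Gz_n,e\rangle-\mu\|e\|^2\le\|w_n\|^2/\mu.$$
Also $\Phi(x_{n+1})-\Phi(z_n)\le\|\nabla\Phi(x_{n+1})\|\|d_n\|\le o(1)(1+v_n^2)$. Using (3.2), (3.3) and $1+\theta/\mu=1/\mu$, we obtain in both cases
$$2\Phi(x_{n+1})\le\frac{v_n^2}m+o(1)(1+v_n^2).\tag{3.5}$$

Step 3. *An energy inequality.* By (2.3),
$$V_n-V_{n-1}\le h_nE_n-2\mu\|d_n\|^2+\frac{2h_n}{t_n}\langle d_n,r_n\rangle.$$
Since $v_n^2-v_{n-1}^2=t_n(V_n-V_{n-1})+h_{n+1}V_n$, this gives
$$v_n^2-v_{n-1}^2\le(h_n+h_{n+1})t_nE_n-(2\mu t_n-2h_n-\theta h_{n+1})\|d_n\|^2+2h_n\langle d_n,Gx_n\rangle.$$
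Here $0\le E_n\le\|d_n\|^2$, and $\|Gx_n\|=O(1+D_n)$ by (3.1) and (3.3). Therefore
$$t_n(v_n^2-v_{n-1}^2)\le-2(\mu-\ell)D_n^2+2\ell t_n\langle d_n,Gx_n\rangle+o(1)(1+D_n^2).$$
Convexity of $\Phi$, together with (3.1), (3.3) and (3.4), yields
$$t_n\langle d_n,Gx_n\rangle\le t_n\big(\Phi(x_{n+1})-\Phi(x_n)\big)+\Big(\frac\mu m-1\Big)D_n^2+o(1)(1+D_n^2).$$
Put $W_n=v_n^2-2\ell\Phi(x_{n+1})$ and $c=\mu(1-\ell/m)>0$. For large $n$, the last two inequalities give
$$t_n(W_n-W_{n-1})\le-2cD_n^2+o(1)(1+D_n^2)\le-cv_n^2+o(1).\tag{3.6}$$

Step 4. *Convergence.* Fix $\eta>0$. By (3.3) and continuity of $\Phi$ at $q$, there is $\eta'>0$ such that, for large $n$, $v_n\le\eta'$ implies $W_n\le\eta$. By (3.6), every large $n$ therefore satisfies
$$W_n\le\eta\qquad\text{or}\qquad W_n\le W_{n-1}-\frac{c\eta'^2}{2t_n}.$$
Since $\sum1/t_n=\infty$, the first inequality holds at some large index, and it then persists. Thus $\limsup W_n\le0$.

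On the other hand, (3.5) gives $W_n\ge(1-\ell/m-o(1))v_n^2-o(1)$. Hence $v_n\to0$. By (3.3), $x_n\to q$ and $z_n\to q$. By (3.2), $t_n(z_n-Tz_n)\to-Gq$, which is the last assertion because $\alpha_nt_n\to1$. $\square$

The next theorem treats the classical Halpern parameters, for which $\theta=0$ and $\ell=1$. They lie on the boundary of Theorem 3.1.

**Theorem 3.2** *Let $\{S_n\}$ be any nondecreasing sequence of weights, let $f\equiv u$, and let $\alpha_n=1/(n+2)$. For every $x_0$, the sequence (1.4) converges strongly to $q=P_{F(T)}u$. If $x_0=u$, then*
$$\|z_n-Tz_n\|\le\frac{2\|x_0-q\|}{n+1},\quad\forall n\ge0.\tag{3.7}$$

For $S_n=I$, (3.7) is Lieder's bound, which is attained [11].

*Proof* Translate so that $u=0$. Then $t_n=n+1$ and $Tz_n=\frac{n+2}{n+1}x_{n+1}$. Put
$$\Delta_n=\|d_n\|_{I-S_n}^2,\qquad\Sigma_n=2\sum_{k=0}^n(k+1)\Delta_k,\qquad X_n=\frac{n+2}{n+1}\|x_{n+1}\|^2.$$

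Step 1. *A telescoping inequality.* Apply the identity
$$\|ax-by\|^2=ab\|x-y\|^2+(a-b)(a\|x\|^2-b\|y\|^2)$$
to the left side of (2.2), with $a=\frac{n+2}{n+1}$ and $b=\frac{n+1}n$. After multiplication by $n(n+1)$, we get
$$(n+1)(n+2)E_n-n(n+1)E_{n-1}+2(n+1)\Delta_n\le X_n-X_{n-1}.$$
Summation gives
$$(n+1)(n+2)E_n+\Sigma_n\le X_n+c_0,\qquad c_0=2\|d_0\|^2-2\|x_1\|^2.\tag{3.8}$$
Note that $c_0=0$ if $x_0=u$.

Step 2. *The residual.* Let $g_n=z_n-Tz_n$. By (2.1), $E_n\ge\|S_nd_n\|^2=\|g_n+x_{n+1}/(n+1)\|^2$. Thus (3.8) implies
$$(n+1)(n+2)\|g_n\|^2+2(n+1)\langle g_n,Tz_n\rangle+\Sigma_n\le c_0.$$
From $\|Tz_n-q\|\le\|z_n-q\|$ we get $2\langle g_n,Tz_n\rangle\ge2\langle g_n,q\rangle-\|g_n\|^2$. Hence
$$\|(n+1)g_n+q\|^2+\Sigma_n\le\|q\|^2+c_0.$$
This proves (3.7) when $x_0=u$. For every $x_0$, it shows that $\sum(k+1)\Delta_k<\infty$.

Step 3. *Convergence.* Let $u_0=0$ and $u_{n+1}=\frac{n+1}{n+2}Tu_n$. Wittmann's theorem [3] gives $u_n\to q$. Since $\|z_n-x_n\|\le\sqrt{\Delta_n}$, induction yields
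$$(n+1)\|x_n-u_n\|\le\|x_0\|+\sum_{k<n}(k+1)\sqrt{\Delta_k}.$$
By the Cauchy–Schwarz inequality, the terms with $k\ge k_0$ contribute at most $(n+1)\big(\sum_{k\ge k_0}(k+1)\Delta_k\big)^{1/2}$. Divide by $n+1$, let $n\to\infty$, and then let $k_0\to\infty$. We obtain $x_n-u_n\to0$. $\square$

Both sharpness results rest on the following finite-dimensional construction.

**Lemma 3.1** *There is an absolute constant $C_0$ with the following property. Let $0<\delta\le1$, let $K_1,\dots,K_J\in[1+\delta,2]$, and put $\Gamma=K_1\cdots K_J$. Then there exist a skew-symmetric matrix $B$ on $\mathbb R^{2J}$ with $\|B\|\le\delta$, an integer $N\le C_0J^4\delta^{-3}\Gamma$, and diagonal matrices*
$$I=Q_0\le Q_1\le\dots\le Q_N=\operatorname{diag}(K_1,K_1,\dots,K_J,K_J)$$
*such that, with $R_n=(Q_n+B)^{-1}Q_n$,*
$$\|R'_N\cdots R'_1\|\ge\frac\Gamma5\qquad\text{whenever}\qquad\sum_{n=1}^N\|R_n'-R_n\|\le\frac1{10}.$$

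*Proof* We build a chain of weakly coupled plane rotations. Raising the two weights of a plane amplifies the motion in it and slows its rotation to the frequency of the next plane. Resonance then transfers the motion to that plane. All $O$-constants in this proof are absolute.

Step 1. *The chain.* Identify $\mathbb R^{2J}$ with $\mathbb C^J$, with real basis $e_1,ie_1,\dots,e_J,ie_J$. Let $0<\kappa\le\delta/4$ with $1/\kappa\in4\mathbb N$; its value is fixed in Step 4. Put $\omega_1=\kappa^2$ and $\omega_{j+1}=\omega_j/K_j$. Let $L$ be the real symmetric tridiagonal matrix with
$$L_{jj}=\omega_j,\qquad L_{j,j+1}=\kappa\sqrt{\omega_j\omega_{j+1}}.\tag{3.9}$$
Set $B=iL$. Then $B$ is skew-symmetric and $\|B\|\le2\kappa^2\le\delta$.

The $2J$ diagonal entries of $Q_n$ will be raised one at a time to their final values. Put
$$k_n=\|Q_n^{1/2}Q_{n-1}^{-1/2}\|,\qquad Z_n=k_n^{-1}Q_n^{1/2}Q_{n-1}^{-1/2},\qquad B_n=Q_n^{-1/2}BQ_n^{-1/2}.$$
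Then $\prod k_n=\Gamma$. If no entry is raised at step $n$, then $Z_n=I$. Otherwise $Z_n$ fixes the basis vector whose entry is raised. Since $B_n$ is skew-symmetric, the matrices
$$U_n=k_n^{-1}Q_n^{1/2}R_nQ_{n-1}^{-1/2}=(I+B_n)^{-1}Z_n$$
have norm at most $1$.

We need one elementary estimate. Let $A$ be real-linear and skew-symmetric, let $\lambda,\tau>0$, and suppose that $\|Aw-i\lambda w\|\le\rho$ for all $w=\zeta v$ with $|\zeta|=1$. For such $w$,
$$\|(I+A)^{-1}e^{i\lambda}w-w\|\le\|e^{i\lambda}w-w-Aw\|\le\rho+\lambda^2\|v\|.$$
Telescoping gives
$$\|(I+A)^{-\lceil\tau\rceil}v-e^{-i\lambda\tau}v\|\le\lceil\tau\rceil(\rho+\lambda^2\|v\|)+\lambda\|v\|.\tag{3.10}$$
For $j=1,\dots,J$ in turn, we perform the two phases described in Steps 2 and 3.

Step 2. *A quarter turn.* Raise the entry of $e_j$ to $K_j$, and put $\nu=\omega_j/\sqrt{K_j}$. Evaluating $B_n$ on $e_j$ and $ie_j$ shows that $\|B_nw-i\nu w\|=O(\kappa\nu)$ for unit vectors $w\in\mathbb Ce_j$. Use this $Q_n$ for $\lceil\pi/(2\nu)\rceil$ steps. By (3.10), the product of the corresponding $U_n$ maps $e_j$ to $-ie_j+O(\kappa)$.

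Step 3. *Transfer.* Raise the entry of $ie_j$ to $K_j$. If $j=J$, make one step and stop. This moves $-ie_J$ by $O(\kappa^2)$.

If $j<J$, then $B_n=iL'$, where $L'$ has the form (3.9) with frequencies $\omega_k'=\omega_{k+1}$ for $k\le j$ and $\omega'_k=\omega_k$ for $k>j$. Now put $\nu=\omega_{j+1}$. Then
$$\omega_j'=\omega_{j+1}'=\nu,\qquad\omega'_{j-1}=K_j\nu,\qquad\omega'_{j+2}=\nu/K_{j+1}.$$
Omitting terms whose indices lie outside $\{1,\dots,J\}$, define
$$a=\frac{L'_{j-1,j}}{\nu-\omega'_{j-1}},\qquad b=\frac{L'_{j+2,j+1}}{\nu-\omega'_{j+2}},\qquad v_\pm=(e_j+ae_{j-1})\pm(e_{j+1}+be_{j+2}).$$
Both denominators have modulus at least $\delta\nu/2$, so $a,b=O(\kappa/\delta)$. By the choice of $a$ and $b$,
$$(L'-\nu)(e_j+ae_{j-1})=\kappa\nu e_{j+1}+O(\kappa^2\nu/\delta),$$
$$(L'-\nu)(e_{j+1}+be_{j+2})=\kappa\nu e_j+O(\kappa^2\nu/\delta).$$
Thus $L'v_\pm=\nu(1\pm\kappa)v_\pm+O(\kappa^2\nu/\delta)$.

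Use this $Q_n$ for $\lceil\tau\rceil$ steps, where $\tau=\pi/(2\kappa\nu)$. Since $1/\kappa\in4\mathbb N$, we have $e^{-i\nu(1\pm\kappa)\tau}=\mp i$. For $v=-iv_\pm$, the error in (3.10) is $O(\kappa/\delta+\nu/\kappa)=O(\kappa/\delta)$. Hence this phase maps $-ie_j=-\frac i2(v_++v_-)+O(\kappa/\delta)$ to
$$-\tfrac12(v_+-v_-)+O(\kappa/\delta)=-e_{j+1}+O(\kappa/\delta).$$

Step 4. *Choice of $\kappa$.* Since $\|U_n\|\le1$, the errors of the phases add. So, for an absolute constant $C_1\ge1$,
$$\|U_N\cdots U_1e_1\|\ge1-C_1J\kappa/\delta.$$
Take $1/\kappa=4\lceil C_1J/\delta\rceil$. Then the right side exceeds $1/2$. Every frequency $\nu$ above is at least $\kappa^2/\Gamma$, so $N=O(J\Gamma\kappa^{-3})=O(J^4\delta^{-3}\Gamma)$.

Define $U_n'$ from $R_n'$ as $U_n$ was defined from $R_n$. Then $\|U_n'-U_n\|\le\sqrt2\|R_n'-R_n\|$, so
$$\|U_N'\cdots U_1'\|\ge\tfrac12-\big(e^{\sqrt2/10}-1\big)>\tfrac13.$$
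Since $R_N'\cdots R_1'=\Gamma Q_N^{-1/2}U_N'\cdots U_1'$ and $Q_N\le2I$, the assertion follows. $\square$

**Theorem 3.3** *On $\ell^2$ there exist a linear nonexpansive mapping $T$ and nondecreasing diagonal weights $S_n\ge\frac12I$, with $\|I-S_n\|\to0$, that have the following property. Let $\theta\in[0,1)$, and let $\{\alpha_n\}\subset[0,1)$ satisfy $\alpha_n\to0$ and*
$$\liminf_{n\to\infty}\frac{1-\theta}{\log n}\sum_{k<n}\alpha_k<1.\tag{3.11}$$
*Then the sequence (1.4) with $f=\theta I$ is unbounded for a dense $G_\delta$ set of initial points.*

*Proof* Step 1. *Construction.* For each integer $M\ge3$, apply Lemma 3.1 with $\delta=(\log M)^{-2}$, with all $K_j$ equal to $K=1+\delta$, and with the least $J$ such that $K^J\ge M$. Then
$$M\le\Gamma\le2M,\qquad J=O(\log^3M),\qquad N=N_M=O(M\log^{18}M).$$
On this block put $T=(I+B/K)^{-1}$, which is nonexpansive because $B$ is skew-symmetric. Put $S_k=Q_{k+1}/K$ for $k<N_M$, and $S_k=I$ afterwards.

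Take the orthogonal sum over $M$. On each block $\|I-S_k\|\le\min\{\delta,\frac12\}$, and $\delta\to0$ as $M\to\infty$. Hence $\|I-S_k\|\to0$ on the whole space.

Step 2. *The viscosity term.* Fix a block and $k<N_M$. Write $\alpha=\alpha_k$, $P=I-S_k$, $R=R_{k+1}$ and $\rho_k=1-\mu\alpha$. One step $x\mapsto x'$ of the rule and the matrix $R$ satisfy
$$x'=\alpha\theta x+(1-\alpha)T\big(x+P(x'-x)\big),\qquad Rx=T\big(x+P(Rx-x)\big).$$
Consequently,
$$x'-\rho_kRx=\alpha\theta(x-Rx)+(1-\alpha)TP\big((x'-\rho_kRx)-\mu\alpha Rx\big).$$
We have $\|I-R\|=\|(Q_{k+1}+B)^{-1}B\|\le\delta$, so $\|R\|\le2$. Also $\max\{\theta,1-\alpha\}\le\rho_k$. It follows that
$$\|x'-\rho_kRx\|\le6\rho_k\alpha\delta\|x\|.$$
The step is therefore $\rho_kR'_{k+1}$, where $\|R'_{k+1}-R_{k+1}\|\le6\delta\alpha_k$.

Step 3. *Growth.* By (3.11) and $\alpha_k\to0$, there are $\gamma<1$, $c>0$ and infinitely many $n$ such that
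$$\mu\sum_{k<n}\alpha_k\le\log n,\qquad\prod_{k<n}\rho_k\ge cn^{-\gamma}.$$
For such an $n$, consider the block $M=\lfloor n/\log^{19}n\rfloor$. If $n$ is large, then $N_M\le n$ and $6\delta\sum_{k<n}\alpha_k\le1/10$. By Lemma 3.1, the bounded linear map $x_0\mapsto x_{N_M}$ has norm at least $cn^{-\gamma}M/5$, which tends to infinity. The Banach–Steinhaus theorem completes the proof. $\square$

**Corollary 3.1** *Let $H$ be infinite-dimensional. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $1/\alpha_{n+1}-1/\alpha_n\to\ell\in[0,\infty]$. Call $\{\alpha_n\}$ admissible for $f$ if (1.4) converges strongly to $q$ for all $T$, $x_0$ and nondecreasing weights.*

(1) *The sequence is admissible for all contractions if and only if $\ell=0$.*

(2) *It is admissible for all gradient contractions with coefficient $\theta$ if $\ell<1-\theta$. It is not admissible for the gradient contraction $\theta I$ if $\ell>1-\theta$.*

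(3) *For $0<c<2$, the sequence $c/(n+2)$ is admissible for all constant $f$ if and only if $c\ge1$.*

*Proof* If $\ell>0$, then $n\alpha_n\to1/\ell$, so the left side of (3.11) equals $(1-\theta)/\ell$. Embed $\ell^2$ in $H$, extend the operators of Theorem 3.3 by the identity, and apply Theorems 3.1–3.3. $\square$

**Remark 3.1** For the explicit iteration, convergence for constant anchors implies convergence for contractions [16]. The choice $\alpha_n=1/(n+2)$ shows that this principle fails for (1.4).

We leave two cases undecided. One is the endpoint $\ell=1-\theta$, apart from Theorem 3.2. The other is the range $(1-\theta)^2\le\ell<1-\theta$ for contractions that are not gradients.

We now keep conditions (1.3) and restrict the weights instead.

**Theorem 3.4** *Let $\underline S,\overline S$ be weights with $\varepsilon I\le\underline S\le\overline S$ for some $\varepsilon>0$. The following are equivalent.*

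(1) *The operator $\overline S-\underline S$ has finite trace.*

(2) *The sequence (1.4) converges strongly to $q$ for all $T,f,x_0$, all $\{\alpha_n\}\subset(0,1)$ satisfying (1.3), and all nondecreasing weights with $\underline S\le S_n\le\overline S$.*

*If (1) fails, then (1.4) can be unbounded with such weights, a linear $T$, $f=0$, and a nonincreasing sequence $\{\alpha_n\}$ satisfying (1.3).*

*Proof* Put $\beta_n=1/t_n=\alpha_n/(1-\alpha_n)$. Conditions (1.3) for $\{\alpha_n\}$ and for $\{\beta_n\}$ are equivalent. Steps 1 and 2 assume (1), and Steps 3 and 4 assume that it fails.

Step 1. *Boundedness.* The increments $S_n-S_{n-1}$ are positive, so
$$\sum\|S_n-S_{n-1}\|\le\sum\operatorname{tr}(S_n-S_{n-1})\le\operatorname{tr}(\overline S-\underline S).$$
Thus $\eta_n=\|S_n-S_{n-1}\|+|\beta_n-\beta_{n-1}|$ is summable. Let
$$\bar x_n=x_n-q,\qquad b_n=\|\bar x_{n+1}\|_{S_n}^2+\theta\beta_n\|\bar x_{n+1}\|^2.$$
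Then $\varepsilon\|\bar x_{n+1}\|^2\le b_n\le C\|\bar x_{n+1}\|^2$ for some constant $C$. By (2.1) and Lemma 2.4,
$$\|\bar x_{n+1}+\beta_nr_n\|^2\le\|z_n-q\|^2\le\|\bar x_n\|_{S_n}^2+\|\bar x_{n+1}\|_{I-S_n}^2.$$
Insert $r_n=\bar x_{n+1}-(f(x_n)-f(q))+Gq$ and estimate as in Lemma 2.5. This gives
$$b_n+2\beta_n\big(\mu\|\bar x_{n+1}\|^2+\langle Gq,\bar x_{n+1}\rangle\big)\le b_{n-1}+\eta_n\|\bar x_n\|^2.\tag{3.12}$$
So for each $n\ge1$, either $\|\bar x_{n+1}\|\le\|Gq\|/\mu$ or $b_n\le(1+\eta_n/\varepsilon)b_{n-1}$. Hence $\{x_n\}$ is bounded.

Step 2. *Convergence.* Put $a_n=E_n+\theta\beta_n\|d_n\|^2$. Divide (2.3) by $t_{n-1}$ and use boundedness. For some constants $c,C'>0$, we get
$$(1+c\beta_{n-1})a_n\le a_{n-1}+C'\eta_n.$$
Lemma 2.3 gives $a_n\to0$, and so $d_n\to0$. By (2.1), $z_n-Tz_n\to0$. By Lemma 2.2, every weak cluster point of $\{x_n\}$ lies in $F(T)$, so (1.1) gives $\liminf\langle Gq,\bar x_n\rangle\ge0$. After adjusting $c$ and $C'$, (3.12) yields
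$$(1+c\beta_n)b_n\le b_{n-1}-2\beta_n\langle Gq,\bar x_{n+1}\rangle+C'\eta_n.$$
Lemma 2.3 now gives $b_n\to0$, which proves (2).

Step 3. *The form of the counterexample.* Write $A=\underline S$. The positive operator $D=A^{-1/2}(\overline S-A)A^{-1/2}$ has infinite trace. Hence there are mutually orthogonal rank-two projections $P_j$ and numbers $\delta_j\in(0,1]$ with
$$\sum\delta_jP_j\le D,\qquad\sum\delta_j=\infty.$$
Indeed, if $D$ is compact, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, pair consecutive eigenvectors and take $\delta_j=\min\{1,\lambda_{2j}\}$. Otherwise $D$ dominates a positive multiple of a projection of infinite rank.

In Step 4 we group these planes into consecutive finite blocks $H_1,H_2,\dots$ and choose starting times $0=n_1<n_2<\cdots$. On $H_m$, apply Lemma 3.1 with $K_j=1+\delta_j$ and with $\delta$ the smallest $\delta_j$ in the block. Denote the resulting objects by $B^{(m)},N_m,\Gamma_m,Q_k^{(m)}$. Since $\prod(1+\delta_j)=\infty$, each $\Gamma_m$ can be made as large as we wish.

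Let $B=\bigoplus B^{(m)}$. On $H_m$, let $\widehat Q_n$ equal $I$ for $n<n_m$, run through $Q_1^{(m)},\dots,Q_{N_m}^{(m)}$ from time $n_m$, and then stay constant. On the orthogonal complement of the blocks, put $B=0$ and $\widehat Q_n=I$. Define
$$T=(I+A^{1/2}BA^{1/2})^{-1},\qquad S_n=A^{1/2}\widehat Q_nA^{1/2},\qquad f=0.$$
Then $T$ is nonexpansive, and the $S_n$ are nondecreasing weights between $\underline S$ and $\overline S$.

In the variable $\xi_n=A^{1/2}x_n$, the rule reads $\xi_{n+1}=\Lambda_n(\beta_n)\xi_n$, where
$$\Lambda_n(\beta)=\big(\widehat Q_n+B+\beta(A^{-1}+B)\big)^{-1}\widehat Q_n.$$
Put $C_*=4+1/\varepsilon$. Since $I\le\widehat Q_n\le2I$ and $B$ is skew-adjoint with $\|B\|\le1$, we have, for $0\le\beta\le1$,
$$\|\Lambda_n(\beta)\|\le2,\qquad\|\Lambda_n(\beta)^{-1}\|\le C_*,\qquad\|\Lambda_n(\beta)-\Lambda_n(0)\|\le2C_*\beta.\tag{3.13}$$
These bounds do not depend on the choice of blocks.

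Step 4. *Choice of the parameters.* Start with $\beta^{(0)}=1$. Given $n_m$, choose $H_m$ so that $\Gamma_m\ge5(mC_*^{n_m}+1)$. Then choose
$$0<\beta^{(m)}\le\min\Big\{\beta^{(m-1)},\ \frac1m,\ \frac1{C_*N_m2^{N_m}}\Big\},\qquad n_{m+1}\ge n_m+N_m+\frac1{\beta^{(m)}}.$$
Set $\beta_n=\beta^{(m)}$ for $n_m\le n<n_{m+1}$. The sequence $\alpha_n=\beta_n/(1+\beta_n)$ is nonincreasing and satisfies (1.3).

By Lemma 3.1, the product of the $\Lambda_n(0)$ over $n_m\le n<n_m+N_m$ has norm at least $\Gamma_m/5$. By (3.13), replacing $0$ by $\beta_n$ changes this product by at most $1$ in norm. The product of the first $n_m$ steps has an inverse of norm at most $C_*^{n_m}$. Hence the map $\xi_0\mapsto\xi_{n_m+N_m}$ has norm at least $m$. By the Banach–Steinhaus theorem, some orbit is unbounded. $\square$

## 4 Application

### 4.1 Variable metric proximal methods

Let $\mathcal A$ be a maximal monotone operator on $H$ whose zero set $Z$ is nonempty. Take $T=(I+\mathcal A)^{-1}$, so that $F(T)=Z$. With $f\equiv x_0$ and $y_n=Tz_n$, the inclusion $z_n-y_n\in\mathcal Ay_n$ turns (1.4) into
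$$\begin{aligned}y_n&=\big(\alpha_nI+(1-\alpha_n)S_n+\mathcal A\big)^{-1}\big(S_nx_n+\alpha_n(I-S_n)x_0\big),\\ x_{n+1}&=\alpha_nx_0+(1-\alpha_n)y_n.\end{aligned}\tag{4.1}$$
Each step requires one preconditioned resolvent. For $\alpha_n=0$ and invertible weights, this is the variable metric proximal point algorithm
$$x_{n+1}=(S_n+\mathcal A)^{-1}S_nx_n.\tag{4.2}$$

**Lemma 4.1** [9, Corollary 5.5] *If the weights satisfy $S_n\ge\varepsilon I$ for some $\varepsilon>0$ and $S_{n+1}\le(1+\eta_n)S_n$, where $\eta_n\ge0$ and $\sum\eta_n<\infty$, then (4.2) converges weakly to a point of $Z$.*

**Theorem 4.1**

(1) *Let $\underline S,\overline S$ be as in Theorem 3.4. The algorithm (4.2) converges weakly for all $\mathcal A$, $x_0$ and nondecreasing weights between $\underline S$ and $\overline S$ if and only if $\overline S-\underline S$ has finite trace. Otherwise it can be unbounded for a bounded skew-adjoint $\mathcal A$.*

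(2) *For $\alpha_n=1/(n+2)$ and every nondecreasing sequence of weights, the iterates $x_n$ of (4.1) converge strongly to $P_Zx_0$, and*
$$\operatorname{dist}(0,\mathcal Ay_n)\le\frac{2\operatorname{dist}(x_0,Z)}{n+1}.$$

*Proof* If the trace is finite, Lemma 4.1 applies with $\eta_n=\|S_{n+1}-S_n\|/\varepsilon$. If it is infinite, use the blocks and weights in Steps 3 and 4 of the proof of Theorem 3.4, with $\mathcal A=A^{1/2}BA^{1/2}$ and all $\beta_n$ replaced by $0$. Assertion (2) is Theorem 3.2. $\square$

### 4.2 Constrained convex minimization with pointwise weights

Let $H=L^2(\Omega)$, and let $\varphi:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient. Suppose that $\varphi$ attains its minimum over a closed convex set $C$. For $0<\lambda<2/L$, the mapping $T=P_C(I-\lambda\nabla\varphi)$ is nonexpansive, and its fixed points are the minimizers; see [5, Section 4.2]. Theorem 3.1 with $\ell=0$, applied to multiplication operators, gives the following.

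**Theorem 4.2** *Let $0\le s_0\le s_1\le\dots\le1$ be measurable functions on $\Omega$, let $f$ be a contraction, and let $\alpha_n=(n+2)^{-a}$ with $0<a<1$. For every $x_0$, the sequence*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)P_C(I-\lambda\nabla\varphi)\big(s_nx_n+(1-s_n)x_{n+1}\big)$$
*converges strongly to the minimizer of $\varphi$ over $C$ that solves (1.1).*

In particular, $s_n$ may be the indicator function of $\Omega_n$ for any increasing sequence of measurable sets. The rule is then explicit on $\Omega_n$ and fully implicit on its complement.
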